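# Sharp Limits of Smoothing for Neural Optimal Transport in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-dual neural optimal transport learns maps between distributions of functions by solving a max–min problem. Choi, Yoon, Kwon and Choi proved that, after nondegenerate Gaussian smoothing of the source, exact solutions recover the Monge map. Training, however, stops at a positive duality gap. For targets in an arbitrary compact ellipsoid, we determine up to universal constants the smallest map error that noise of size $\varepsilon$ can guarantee at gap $\delta$. For the Sobolev ellipsoid with semi-axes $k^{-s}$, this error is $(\delta/\varepsilon)^{\min\{s/(s+1),\,1/4\}}$, with an extra factor $\log^{1/8}(\varepsilon/\delta)$ at $s=1/3$. The lower bound comes from one source–target pair that defeats every noise law, including non-Gaussian laws tuned to that pair. An explicit finite-rank Gaussian noise attains the bound. Without compactness, even exact annealing can fail on clean data: for every nondegenerate Gaussian source, smoothed with its own covariance, we construct a bounded target that the annealed maps miss by a fixed distance at every positive noise level.

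## 1 Introduction

Transport maps between distributions of time series or fields are often learned with Semi-dual Neural Optimal Transport (SNOT). Its objective can have *spurious solutions*, which are optimal for the objective but do not produce the target distribution. Choi, Yoon, Kwon and Choi [1] showed that on a separable Hilbert space these solutions disappear when the source is *regular*, meaning that it vanishes on Gaussian null sets. They also showed that noise with injective covariance makes every source regular, and that the optimal plans are consistent as the noise is annealed.

These results concern exact optimizers and do not distinguish one injective covariance from another. We ask what smoothing can guarantee for approximate optimizers, and which noise gives the best guarantee.

**Nearly optimal spurious solutions.** Noise removes ties in the inner minimization, but it leaves near-ties. In infinite dimensions, a fixed noise budget must be shared among all the directions in which a near-tie can occur. We turn this constraint into a lower bound that holds for every noise law, even when the Kantorovich potential is known exactly.

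**Optimal Gaussian smoothing.** We prove a matching upper bound that assumes no convexity of the learned potential and no regularity of the Monge map. For Sobolev targets the optimal spectrum is $\lambda_k\asymp k^{1-6s}$, truncated and normalized.

**Map-level consistency.** The learned map is trained on noisy inputs and then applied to clean ones. We show that plan-level consistency does not justify this step, even for exact optimizers and a regular source.

The paper makes three contributions.

- We prove a lower bound on the error at a given duality gap that no smoothing can avoid (Theorem 3.1).
- We construct a regular problem on which exact annealing fails on clean data (Theorem 3.2).
- We attain the lower bound on every compact ellipsoid (Theorem 4.1), and find the optimization accuracy needed for consistent annealing (Corollary 4.3).

**Relation to prior work.** Annealed smoothing for SNOT was introduced in $\mathbb R^d$ by Choi, Choi and Kwon [2]. Chu, Choi and Kwon [3] studied its statistical error, its conditioning and the convergence of its maps. Duality gaps control map errors under strong convexity [4, 5], and a related estimate holds for regular densities on convex domains [6].

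The closest results that avoid such assumptions are the bounds of Cazelles, Pauwels and Portales [7] and of Ruan [8], together with the estimate on near-singular sets of convex functions by Carlier, Delalande and Mérigot [9]. They concern a given source in $\mathbb R^d$. We claim no novelty for the exponent $1/4$ in a fixed dimension. Our split of the error into a gap term and a near-tie term is also analogous to the arguments in [8, 9]. What is new here is the lower bound over all noise laws, the exact infinite-dimensional rate, and the covariance that attains it. Ponnoprat and Imaizumi [10] study a different question in infinite dimensions, namely estimation from samples.

Gaussian near-ties are also the subject of the anti-concentration bounds of Belloni, Fang and Shen [11]. Our lower bound uses the classical Gumbel-max identity of discrete choice theory [12]. Theorem 3.2 exploits the difference between Gâteaux and Fréchet differentiability. Matoušek and Matoušková [13] showed that the latter can fail for a convex function everywhere outside a Gaussian null set.

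## 2 Background

Throughout, $H$ is an infinite-dimensional separable Hilbert space and $c(x,y)=\frac12\|x-y\|^2$. Covariances are trace class, and $\mu_\varepsilon=\mu*\mathcal N(0,\varepsilon^2Q)$. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

**Semi-dual optimal transport.** For $\rho,\nu\in\mathcal P_2(H)$, let $\mathrm{OT}(\rho,\nu)$ be the optimal cost. The SNOT objective and its inner infimum are
$$
\mathcal L(V,T)=\int\big[c(x,T(x))-V(T(x))\big]\,d\rho+\int V\,d\nu,\qquad
\underline{\mathcal L}(V)=\int V^c\,d\rho+\int V\,d\nu,
$$
where $V^c(x)=\inf_y\{c(x,y)-V(y)\}$. A *Kantorovich potential* is a $c$-concave $V:H\to[-\infty,\infty)$ with $V\in L^1(\nu)$, $V^c\in L^1(\rho)$ and $\underline{\mathcal L}(V)=\mathrm{OT}(\rho,\nu)$.

**Targets in an ellipsoid.** Fix an orthonormal basis $(e_k)_{k\ge1}$ and positive numbers $b_1\ge b_2\ge\cdots$ tending to zero. Targets are supported in the compact set
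$$
K=\Big\{y\in H:\ \sum_k \langle y,e_k\rangle^2/b_k^2\le1\Big\}.
$$
A pair $(V,T)$ is *feasible* if $T:H\to K$ is Borel and $V:H\to[-\infty,\infty)$ is upper semicontinuous, $\nu$-integrable, and equal to $-\infty$ outside $K$. This amounts to taking $K$ as the target domain. Any continuous network restricted to $K$ is allowed as a potential.

We group the coordinates into blocks. For $j\ge0$ put
$$
r_j=2^{-j}b_1,\qquad I_j=\{k:r_j/2<b_k\le r_j\},\qquad d_j=|I_j|,\qquad n_j=d_0+\dots+d_j .
$$
Let $P_j$ be the orthogonal projection onto $H_j=\operatorname{span}\{e_k:k\in I_j\}$. Then
$$
\sum_j\|P_jy\|^2/r_j^2\le1\qquad(y\in K).\tag{1}
$$

**Gap and error.** The duality gap is the sum of the inner and outer optimization errors:
$$
\operatorname{gap}(V,T)=\big[\mathcal L(V,T)-\underline{\mathcal L}(V)\big]+\big[\mathrm{OT}(\rho,\nu)-\underline{\mathcal L}(V)\big].
$$
Write $\psi=\frac12\|\cdot\|^2-V$ and $\Phi(x)=\sup_y\{\langle x,y\rangle-\psi(y)\}$. The *slack*
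$$
D(x,y)=c(x,y)-V(y)-V^c(x)=\Phi(x)+\psi(y)-\langle x,y\rangle
$$
is nonnegative. For every optimal plan $\pi^\star$,
$$
\operatorname{gap}(V,T)=\int D(x,T(x))\,d\rho+\int D\,d\pi^\star.\tag{2}
$$
The map error is
$$
\operatorname{err}(T)=\sup_{\pi^\star\text{ optimal}}\Big(\int\|T(x)-y\|^2\,d\pi^\star\Big)^{1/2}\ \ge\ W_2(T_\#\rho,\nu).
$$
For a regular source it equals $\|T-T^\star\|_{L^2(\rho)}$, where $T^\star$ is the Monge map. We prove lower bounds for $W_2(T_\#\rho,\nu)$ and upper bounds for $\operatorname{err}(T)$.

**Results used.**

- **(F1)** Kantorovich potentials exist for all $\rho,\nu\in\mathcal P_2(H)$ [14, Theorem 6.1.5].
- **(F2)** A Lipschitz function on $H$ is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [14, Theorem 6.2.3]. If its derivative vanishes almost everywhere for one such measure, it is constant, by the Gaussian Poincaré inequality [15].
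- **(F3)** Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Then $\mathbb P(\|g\|>\sqrt d+u)\le e^{-u^2/2}$ for $u\ge0$. If a Lipschitz function $f$ has Hermite components $f^{(k)}$, then $\mathbb E\|\nabla f(g)\|^2=\sum_k k\|f^{(k)}\|_2^2$. The operator $Uf(x)=\mathbb Ef(\beta x+\sqrt{1-\beta^2}\,g)$ multiplies $f^{(k)}$ by $\beta^k$ [15].
- **(F4)** If $Q$ is injective and $\varepsilon>0$, then $\mu_\varepsilon$ is regular and has a unique optimal plan to $\nu$. Along any sequence $\varepsilon_n\to0$, these plans are relatively compact in $W_2$, and their accumulation points are optimal for $(\mu,\nu)$ [1].

## 3 Limits of Identifiability on Hilbert Spaces

### 3.1 A Lower Bound for Every Smoothing

Define
$$
R(\theta)=\inf_{M\ge0}\big(\theta B_M+b_{M+1}^4\big)^{1/4},\qquad B_M=\Big(\sum_{k\le M}k\,b_k^6\Big)^{1/2}.\tag{3}
$$
We say that $(\rho,\nu)$ has a *spurious solution with gap $\delta$ and error $\Omega$* if there is a feasible pair $(V^\star,T)$ such that $V^\star$ is a Kantorovich potential and
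$$
\operatorname{gap}(V^\star,T)\le\delta,\qquad W_2(T_\#\rho,\nu)\ge\Omega .
$$

**Theorem 3.1 (Lower bound).** *Let $\delta,\varepsilon>0$.*

*(i) For every $\rho\in\mathcal P_2(H)$ with variance at most $\varepsilon^2$, there is a finitely supported $\nu\in\mathcal P(K)$ such that $(\rho,\nu)$ has a spurious solution with gap $\delta$ and error $2^{-11}R(\delta/\varepsilon)$.*

*(ii) There are a source $\mu\in\mathcal P_2(H)$, supported on a finite-dimensional subspace, and a finitely supported $\nu\in\mathcal P(K)$ with the following property. For every noise law $\eta$ with $\int\|z\|^2d\eta\le\varepsilon^2$, the pair $(\mu*\eta,\nu)$ has a unique optimal plan, which is induced by a map, and has a spurious solution with gap $\delta$ and error $2^{-11}R(\delta/\varepsilon)$.*

Part (i) covers every regularization that ignores the target, additive or not, because a measure within $W_2$-distance $\varepsilon$ of a point mass has variance at most $\varepsilon^2$. Part (ii) covers additive noise chosen with full knowledge of both marginals. This includes the target-guided covariances suggested in [1].

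The mechanism is as follows. A $d$-dimensional ball of radius $r$ contains exponentially many separated atoms, and noise changes the inner objective at each atom by about $r\varepsilon$. With suitable random potential values, the best two atoms still differ by only about $r\varepsilon/d$. Sending a fraction $t$ of the mass to the wrong atom then costs $t^2r\varepsilon/d$ and produces squared error $tr^2$. Appendix A gives the proof.

### 3.2 Failure of Map-Level Consistency

Taking $b_1=\dots=b_m=1$ with $m$ large in part (i) shows that no source admits a vanishing error bound uniformly over targets in the unit ball. A noncompact target can in fact defeat exact optimization.

**Theorem 3.2 (Exact annealing can fail on clean data).** *Let $Q$ be injective and $\mu=\mathcal N(0,Q)$. There is a target $\nu$, supported in the ball of radius $2$, with the following properties.*

*(i) For each $\varepsilon\ge0$, every Kantorovich potential of $(\mu_\varepsilon,\nu)$ has the same unique inner minimizer $T_\varepsilon(x)$ at $\mu$-almost every $x$.*

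*(ii) For every $\varepsilon>0$, $W_2\big((T_\varepsilon)_\#\mu,\nu\big)\ge\frac12$.*

*(iii) For every Kantorovich potential $V^\star$ of $(\mu,\nu)$, the gap of $(V^\star,T_\varepsilon)$ in the unsmoothed problem is at most $2\varepsilon^2\sqrt{\operatorname{Tr}Q}$.*

The squared distance in (ii) is the target error used for evaluation in [1]. The example satisfies the hypotheses of both the identifiability theorem and the consistency theorem of that paper. By (ii), plan-level consistency cannot be upgraded to convergence on clean inputs. By (iii), uniqueness of the inner minimizer cannot be upgraded to convergence of minimizing sequences. Appendix B gives the proof.

## 4 Method: Rate-Optimal Gaussian Smoothing

### 4.1 Theory: A Matching Upper Bound

For $J\ge0$, define the covariance of trace one
$$
Q_J=\frac1{\Sigma_J^2}\sum_{j\le J}n_jr_j^6\,P_j,\qquad \Sigma_J^2=\sum_{j\le J}d_jn_jr_j^6 .\tag{4}
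$$

**Theorem 4.1 (Upper bound).** *Let $\delta,\varepsilon>0$. There is a $J$, depending only on $K$ and $\delta/\varepsilon$, with the following property. For all $\mu\in\mathcal P_2(H)$ and $\nu\in\mathcal P(K)$, every feasible pair for $(\mu*\mathcal N(0,\varepsilon^2Q_J),\nu)$ satisfies*
$$
\operatorname{gap}(V,T)\le\delta\quad\Longrightarrow\quad\operatorname{err}(T)\lesssim R(\delta/\varepsilon).
$$
*The same holds with $\frac12(Q_J+Q')$ in place of $Q_J$, for any covariance $Q'$.*

An injective $Q'$ retains exact identifiability as well. Appendix C gives the proof.

Let $\mathcal E_\delta(\rho,\nu)$ be the supremum of $\operatorname{err}(T)$ over feasible pairs with gap at most $\delta$. Theorems 3.1(ii) and 4.1 give
$$
\sup_{\mu,\nu}\ \inf_{\eta}\ \mathcal E_\delta(\mu*\eta,\nu)\ \asymp\ \inf_{\eta}\ \sup_{\mu,\nu}\ \mathcal E_\delta(\mu*\eta,\nu)\ \asymp\ R(\delta/\varepsilon),
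$$
where $\eta$ ranges over laws with second moment at most $\varepsilon^2$. In the worst case, neither non-Gaussian noise nor knowledge of the marginals gains more than a universal constant.

### 4.2 Choice of Spectrum and Annealing Accuracy

**Corollary 4.2 (Sobolev targets).** *Let $b_k=k^{-s}$ with $s>0$, and let $\theta=\delta/\varepsilon\le\frac12$. With constants depending on $s$,*
$$
R(\theta)\asymp
\begin{cases}
\theta^{s/(s+1)},& s<1/3,\\
\theta^{1/4}\log^{1/8}(1/\theta),& s=1/3,\\
\theta^{1/4},& s>1/3.
\end{cases}
$$
*For the fixed covariance $Qe_k=k^{-2a}e_k$ with $a>\frac12$, and with constants depending on $s$ and $a$,*
$$
\sup_{\mu,\nu}\mathcal E_\delta(\mu_\varepsilon,\nu)\asymp\theta^{\min\{1/4,\ 2s/(2s+2a+1)\}} .
$$

For fields on a torus, $s$ is the Sobolev order divided by the dimension. Thus $H^1$ fields in three dimensions are exactly critical. The spectrum $k^{-2}$, used in truncated form in [1], has the optimal rate precisely when $s\ge\frac12$.

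**Corollary 4.3 (Inexact annealing).** *Let $Q$ be injective and diagonal in $(e_k)$, let $\mu\in\mathcal P_2(H)$ and $\nu\in\mathcal P(K)$, and let $\varepsilon_n\downarrow0$. Suppose that $(V_n,T_n)$ is feasible for $(\mu_{\varepsilon_n},\nu)$ with gap $o(\varepsilon_n)$. Then the plans $(\mathrm{Id},T_n)_\#\mu_{\varepsilon_n}$ are relatively compact in $W_2$, and all their accumulation points are optimal for $(\mu,\nu)$. For every $\theta>0$, this conclusion can fail if the gaps are only bounded by $\theta\varepsilon_n$.*

Both corollaries are proved in Appendix D.

## 5 Conclusion

For targets in a compact ellipsoid, the best guarantee that smoothing can give is $R(\delta/\varepsilon)$, and finitely many Gaussian modes attain it. Regularity of the source alone gives neither stability of the inner minimizer nor consistency on clean data.

**Limitations.** The results concern the population objective. They do not say how many samples or gradient steps are needed to reach a given gap. The rates are worst-case, and the pair in Theorem 3.1(ii) depends on $\delta$ and $\varepsilon$. The upper bound measures error for the smoothed problem and requires the learned map to take values in $K$. We have not optimized constants or run experiments.

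## Appendix A: Proof of Theorem 3.1

### A.1 Blocks, packings and scores

Put $w_j=r_j^3d_j$.

**Lemma A.1 (Relevant blocks).** *Let $\Omega=R(\theta)/2$, $\mathcal J=\{j:r_j\ge\Omega,\ d_j>0\}$ and $\bar w=(\sum_{j\in\mathcal J}w_j^2)^{1/2}$. Then $\Omega^4\le\theta\bar w$.*

*Proof.* Since $0<R(\theta)\le b_1$, the set $\mathcal J$ is finite and contains $0$. Let $M=\sum_{j\in\mathcal J}d_j$. Then $b_{M+1}<\Omega$, so (3) gives $\theta B_M\ge15\Omega^4$. By Young's convolution inequality,
$$
B_M^2\le\sum_{j\in\mathcal J}(r_j^3n_j)^2=\sum_{j\in\mathcal J}\Big(\sum_{i\le j}8^{i-j}w_i\Big)^2\le(8/7)^2\,\bar w^2 .\qquad\square
$$

**Packings.** For $d_j>0$, take a maximal $(r_j/64)$-separated subset, containing $0$, of the closed ball of radius $r_j/2$ in $H_j$. By comparison of volumes it has at least $32^{d_j}$ points. Remove $0$ and call the result $\mathcal Y_j$. Then
$$
|\mathcal Y_j|\ge 32^{d_j}-1\ge 8e^{d_j}.\tag{5}
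$$
The points of $\mathcal Y_j$ satisfy the inequality defining $K$ strictly. Each is at distance at least $r_j/64$ from every other point of $\bigcup_i\mathcal Y_i$. Hence probability measures $\nu,\nu'$ on this union satisfy
$$
W_2^2(\nu',\nu)\ge2^{-12}\sum_jr_j^2\sum_{y\in\mathcal Y_j}\big(\nu(y)-\nu'(y)\big)_+ .\tag{6}
$$

**Scores.** Given finitely many $y_i\in K$ and $\psi_i\in\mathbb R$, call $s_i(x)=\langle x,y_i\rangle-\psi_i$ the *score* of $y_i$. A *winner* is a point of maximal score. Ties are broken by smallest index.

Put $\Phi=\max_is_i$ and $V=\frac12\|\cdot\|^2-\Phi^*$, where $\Phi^*$ is the convex conjugate. Then $V$ is $c$-concave and equals $-\infty$ outside the convex hull of the $y_i$. Since $\Phi^*(y_i)\le\psi_i$,
$$
0\le D(x,y_i)\le\Phi(x)-s_i(x).\tag{7}
$$
Any Borel selection $S$ of winners has zero slack. It is therefore optimal from $\rho$ to $S_\#\rho$, and $V$ is a Kantorovich potential for this pair.

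A standard Gumbel variable satisfies $\mathbb P(\Gamma\le u)=\exp(-e^{-u})$.

**Lemma A.2 (Near-ties of Gumbel scores).** *Consider finitely many scores $a_i+\tau\Gamma_i$, where $\tau>0$ and the $\Gamma_i$ are independent standard Gumbel variables. Let $p$ be the probability vector with $p_i\propto e^{a_i/\tau}$.*

*(a) Index $i$ wins with probability $p_i$.*

*(b) Let $\mathsf C$ be a nonempty set of indices with $\max_{i\in\mathsf C}p_i\le p(\mathsf C)/2$. Split it as $\mathsf A\sqcup\mathsf B$ by independent fair coins, and let $0<t\le1$. With probability at least $t\,p(\mathsf C)^2/16$, the winner is in $\mathsf A$ and some index in $\mathsf B$ has score within $t\tau$ of the winning score.*

*Proof.* The variables $e^{-a_i/\tau-\Gamma_i}$ are independent exponentials with rates $e^{a_i/\tau}$. This gives (a).

For (b), first fix the split. Up to null sets, the event occurs exactly when the winner is in $\mathsf A$ but is no longer in $\mathsf A$ after $t\tau$ is added to every score in $\mathsf B$. By (a), its probability is
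$$
p(\mathsf A)-\frac{p(\mathsf A)}{1+(e^t-1)p(\mathsf B)}\ \ge\ (1-e^{-t})\,p(\mathsf A)p(\mathsf B)\ \ge\ \frac t2\,p(\mathsf A)p(\mathsf B).
$$
The average of $p(\mathsf A)p(\mathsf B)$ over splits is $\frac14\big(p(\mathsf C)^2-\sum_{i\in\mathsf C}p_i^2\big)\ge p(\mathsf C)^2/8$. $\square$

### A.2 An arbitrary source

**Proposition A.3 (One block).** *Let $X\sim\rho\in\mathcal P_2(H)$, $d_j>0$ and $0<\Omega\le r_j$. Suppose that $\mathbb E\|P_j(X-\mathbb EX)\|^2\le\varepsilon_j^2$ with $\varepsilon_j>0$. Then, for some $\nu$ on $\mathcal Y_j$, the pair $(\rho,\nu)$ has a spurious solution with gap $\Omega^4\varepsilon_j/w_j$ and error $2^{-9}\Omega$.*

*Proof.* Put $t=\Omega^2/r_j^2$ and $\tau=2r_j\varepsilon_j/d_j$. Give the points $y_i\in\mathcal Y_j$ the random scores
$$
s_i(x)=\langle x-\mathbb EX,y_i\rangle+\tau\Gamma_i .
$$
Split $\mathcal Y_j=\mathsf A\sqcup\mathsf B$ at random. Let $m(x)$ be the best score in $\mathsf A$ minus the best score in $\mathsf B$, with $\max\emptyset=-\infty$.

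By Chebyshev's inequality, $\|P_j(x-\mathbb EX)\|\le2\varepsilon_j$ on a set of $\rho$-measure at least $3/4$. On this set $|\langle x-\mathbb EX,y_i\rangle|\le r_j\varepsilon_j$, so the weights of Lemma A.2 satisfy $p_i\le e^{d_j}/|\mathcal Y_j|\le\frac12$. By that lemma and Fubini's theorem, some realization of the scores and the split satisfies
$$
\rho(0<m\le t\tau)\ge\tfrac34\cdot\tfrac t{16}>\tfrac t{32}.
$$
Fix this realization. Let $u\in(0,t\tau]$ be the smallest number with $\rho(0<m\le u)\ge t/32$. Then $\rho(0<m<u)\le t/32$.

Add $u$ to every score in $\mathsf B$. Let $S$ choose the best point of $\mathsf B$ on $\{m\le u\}$ and the best point of $\mathsf A$ elsewhere. Then $S$ selects winners for the new scores. Put $\nu=S_\#\rho$, and let $V^\star$ be the associated Kantorovich potential.

Let $T$ choose the best point of $\mathsf A$ on $\{0<m\le u\}$ and agree with $S$ elsewhere. By (2) and (7),
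$$
\operatorname{gap}(V^\star,T)\le\int_{\{0<m<u\}}(u-m)\,d\rho\le\frac{t^2\tau}{32}\le\frac{\Omega^4\varepsilon_j}{w_j}.
$$
Also $T_\#\rho(\mathsf B)\le\nu(\mathsf B)-t/32$. Thus (6) gives $W_2^2(T_\#\rho,\nu)\ge2^{-17}tr_j^2=2^{-17}\Omega^2$. $\square$

For the rest of this appendix, let $\theta=\delta/\varepsilon$ and take $\Omega,\mathcal J,\bar w$ from Lemma A.1. For $j\in\mathcal J$ put
$$
v_j=w_j^2/\bar w^2,\qquad\varepsilon_j=\varepsilon\sqrt{v_j}.
$$
Then $\sum_jv_j=1$ and
$$
\Omega^4\varepsilon_j/w_j=\Omega^4\varepsilon/\bar w\le\delta.\tag{8}
$$

*Proof of Theorem 3.1(i).* Since $\sum_{j\in\mathcal J}\varepsilon_j^2=\varepsilon^2$, some $j\in\mathcal J$ satisfies $\mathbb E\|P_j(X-\mathbb EX)\|^2\le\varepsilon_j^2$. Apply Proposition A.3 and (8). $\square$

### A.3 One pair against every noise

To make the target independent of the noise, we place the Gumbel variables in the source.

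*Proof of Theorem 3.1(ii).*

**Step 1: the pair.** Enumerate $\bigcup_{j\in\mathcal J}\mathcal Y_j$ as $y_1^0,\dots,y_N^0$, and let $\mathsf C_j$ be the set of indices belonging to $\mathcal Y_j$. Choose distinct basis vectors $f_1,\dots,f_N$ outside the blocks in $\mathcal J$. Put $y_i=y_i^0+\alpha f_i$, where $0<\alpha\le\min_jr_j\sqrt{v_j}$ is small enough that all $y_i\in K$. This only increases distances, so (6) holds for the perturbed points. Define
$$
\nu=\sum_{j\in\mathcal J}v_j\operatorname{Unif}\{y_i:i\in\mathsf C_j\}.
$$

Let $\ell$ be a random label with $\mathbb P(\ell=j)=v_j$, independent of the Gumbel variables $\Gamma_1,\dots,\Gamma_N$. Put
$$
t_j=\frac{\Omega^2}{r_j^2},\qquad \tau_j=\frac{32r_j\varepsilon_j}{d_j},\qquad
L=\frac{16}{\min_jv_j}\Big(\max_j\tau_j\,\mathbb E\max_i|\Gamma_i|+b_1\varepsilon\Big).
$$
Let $\mu$ be the law of
$$
X=\alpha^{-1}\sum_i\big(\tau_\ell\Gamma_i+L\,\mathbf 1\{i\in\mathsf C_\ell\}\big)f_i .
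$$
Thus $\langle X,y_i\rangle=\tau_\ell\Gamma_i+L\,\mathbf 1\{i\in\mathsf C_\ell\}$.

Now let $Z\sim\eta$ be independent of $(\ell,\Gamma)$, and put $\rho=\operatorname{Law}(X+Z)$. By (F1) there are $\psi_i\in\mathbb R$ such that every optimal plan is concentrated on winners for the scores $\langle x,y_i\rangle-\psi_i$. Given $\ell=j$ and $Z=z$, the scores at $X+Z$ are those of Lemma A.2, with $\tau=\tau_j$ and weights
$$
p_i^{j,z}\propto\exp\big[(\langle z,y_i\rangle-\psi_i+L\,\mathbf 1\{i\in\mathsf C_j\})/\tau_j\big].
$$
Ties have probability zero. Hence the optimal plan is unique and is induced by the map $T^\star$ that selects the winner. Write $T^\star(X+Z)=y_I$.

**Step 2: the winner usually has the right label.** Given $\ell$, draw $I'$ uniformly from $\mathsf C_\ell$. Then $y_{I'}\sim\nu$, so optimality gives
$$
0\le\mathbb E\langle X+Z,y_I-y_{I'}\rangle\le-L\,\mathbb P(I\notin\mathsf C_\ell)+2\max_j\tau_j\,\mathbb E\max_i|\Gamma_i|+2b_1\varepsilon .
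$$
Thus $\mathbb P(I\notin\mathsf C_\ell)\le\min_jv_j/8$, and $\mathbb E[1-p^{j,Z}(\mathsf C_j)]\le\frac18$ for each $j$. By Markov's inequality, $p^{j,Z}(\mathsf C_j)\ge\frac12$ with probability at least $\frac34$.

**Step 3: the noise cannot single out an atom.** Call $j\in\mathcal J$ *quiet* if $\mathbb E\|P_jZ\|^2\le2\varepsilon_j^2$. Since $\mathbb E\|Z\|^2\le\varepsilon^2$, the quiet blocks have total weight $\sum v_j\ge\frac12$. For quiet $j$,
$$
\mathbb E\max_{i\in\mathsf C_j}|\langle Z,y_i\rangle|\le\tfrac{r_j}2\sqrt2\,\varepsilon_j+\alpha\varepsilon\le2r_j\varepsilon_j .
$$
By Markov's inequality and Step 2, the set
$$
U_j=\Big\{z:\ \max_{i\in\mathsf C_j}|\langle z,y_i\rangle|\le8r_j\varepsilon_j,\quad p^{j,z}(\mathsf C_j)\ge\tfrac12\Big\}
$$
has $\eta(U_j)\ge\frac12$.

For $i\in\mathsf C_j$ put $q_i(z)=p_i^{j,z}/p^{j,z}(\mathsf C_j)$. Between two points $z,z'\in U_j$, each exponent indexed by $\mathsf C_j$ changes by at most $16r_j\varepsilon_j/\tau_j=d_j/2$. Therefore
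$$
q_i(z)\le e^{d_j}q_i(z')\le2e^{d_j}p_i^{j,z'}.
$$
The target constraint gives $v_j\,\mathbb Ep_i^{j,Z}\le\mathbb P(I=i)=v_j/|\mathsf C_j|$. Averaging over $z'\in U_j$ and using (5), we obtain
$$
q_i(z)\le4e^{d_j}/|\mathsf C_j|\le\tfrac12\qquad(z\in U_j).
$$

**Step 4: the spurious map.** For quiet $j$, apply Lemma A.2(b) conditionally on $\ell=j$ and $Z=z\in U_j$. Averaging produces a fixed split $\mathsf C_j=\mathsf A_j\sqcup\mathsf B_j$ with the following property. The set $E_j$ of points $x$ where the winner is in $\mathsf A_j$ and some index in $\mathsf B_j$ has score within $t_j\tau_j$ of it satisfies
$$
\rho(E_j)\ge v_j\cdot\frac12\cdot\frac{t_j}{64}=\frac{v_jt_j}{128}.
$$
The sets $E_j$ are disjoint. Since $\rho$ has no atoms, we may shrink them so that equality holds.

Let $T$ choose the best point of $\mathsf B_j$ on $E_j$ and agree with $T^\star$ elsewhere. Let $V^\star$ be the potential associated with the scores. By (8), $t_j^2\tau_j=32\Omega^4\varepsilon_j/w_j\le32\delta$. Hence (7) gives
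$$
\operatorname{gap}(V^\star,T)\le\sum_{j\text{ quiet}}\frac{v_jt_j^2\tau_j}{128}\le\delta .
$$
Each $\mathsf A_j$ loses mass $v_jt_j/128$. By (6),
$$
W_2^2(T_\#\rho,\nu)\ge2^{-19}\sum_{j\text{ quiet}}v_jt_jr_j^2\ge2^{-20}\Omega^2=2^{-22}R(\theta)^2 .\qquad\square
$$

## Appendix B: Proof of Theorem 3.2

**Step 1: a convex function that detects dilations.** Put $\alpha=1/25$. Let $(u_k)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_k>0$. By the law of large numbers, we can choose $m_n$ so that the continuous seminorm
$$
N_n(x)=\Big(\frac1{m_n}\sum_{k\le m_n}\frac{\langle x,u_k\rangle^2}{\lambda_k}\Big)^{1/2}
$$
satisfies $\mu(|N_n-1|>2^{-n-1})\le\alpha2^{-n-1}$ for each $n\ge1$.

Choose $0<a_n\le2^{-n}$ with $\sum_na_n\operatorname{Lip}(N_n)\le\alpha$. Since $\lambda_k\to0$, we can then choose $k_n$ so that $\mu(|\langle x,u_{k_n}\rangle|>a_n2^{-n-1})\le\alpha2^{-n-1}$. Let $G_n$ be the complement of the union of these two exceptional sets, so that $\mu(G_n^c)\le\alpha2^{-n}$. Define
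$$
\Phi_0=\sum_{n\ge1}a_nN_n,\qquad
\Phi_n=\Phi_0+a_n(1-2^{-n}-N_n)+\langle\cdot,u_{k_n}\rangle,\qquad
\Phi=\sup_{n\ge0}\Phi_n .
$$
Both $\Phi_0$ and $\Phi_0-a_nN_n$ are convex and $\alpha$-Lipschitz. Thus subgradients of $\Phi_0$ have norm at most $\alpha$, while for $n\ge1$ subgradients of $\Phi_n$ have norm in $[1-\alpha,1+\alpha]$. The function $\Phi$ is finite, convex and $2$-Lipschitz. Using (F2), set $\nu=(\nabla\Phi)_\#\mu$.

On $G_n$ we have $\Phi_n\le\Phi_0$. So on $\bigcap_nG_n$ we have $\Phi=\Phi_0$, and hence $\partial\Phi_0(x)\subset\partial\Phi(x)$. This gives
$$
\mu(\|\nabla\Phi\|\le\alpha)\ge1-\alpha.\tag{9}
$$

Now fix $t\in(0,1)$. By the Borel–Cantelli lemma, almost every $x$ lies in $G_n$ for all large $n$. For such $x$,
$$
(\Phi_n-\Phi_0)(tx)=a_n\big(1-t+o(1)\big).
$$
This sequence is eventually positive and tends to zero. The supremum defining $\Phi(tx)$ is therefore attained at some $n\ge1$, and $\partial\Phi_n(tx)\subset\partial\Phi(tx)$. By (F2), applied to $\mathcal N(0,t^2Q)$,
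$$
\|\nabla\Phi(tx)\|\ge1-\alpha\quad\text{for $\mu$-almost every }x.\tag{10}
$$

**Step 2: all Kantorovich potentials.** Let $t=(1+\varepsilon^2)^{-1/2}$, so that $\mu_\varepsilon$ is the image of $\mu$ under $x\mapsto x/t$. The gradient of the convex function $\Phi^\varepsilon(x)=\Phi(tx)/t$ pushes $\mu_\varepsilon$ to $\nu$. It is therefore an optimal map.

Let $V$ be any Kantorovich potential of $(\mu_\varepsilon,\nu)$, and put $\Psi=\frac12\|\cdot\|^2-V^c$. This function is convex and lower semicontinuous. The slack vanishes on optimal plans, so $\nabla\Phi^\varepsilon(x)\in\partial\Psi(x)$ on a set of full $\mu_\varepsilon$-measure. That set is dense, and $\Psi$ is finite and $2$-Lipschitz on it. By lower semicontinuity, $\Psi$ is bounded above on bounded sets. It is thus continuous, and hence $2$-Lipschitz on $H$.

By (F2), $\Psi-\Phi^\varepsilon$ is constant. Since $V$ is $c$-concave, its set of inner minimizers at $x$ is $\partial\Psi(x)=\partial\Phi(tx)$. This proves (i), with $T_\varepsilon(x)=\nabla\Phi(tx)$.

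**Step 3: error and gap.** By (9), $\int\|y\|^2d\nu\le\alpha^2+4\alpha$. For $\varepsilon>0$, (10) and the triangle inequality give
$$
W_2\big((T_\varepsilon)_\#\mu,\nu\big)\ge1-\alpha-\sqrt{\alpha^2+4\alpha}>\tfrac12 .
$$
In the unsmoothed problem, the slack of $T_\varepsilon(x)$ is
$$
\Phi(x)-\Phi(tx)-(1-t)\langle x,\nabla\Phi(tx)\rangle\le4(1-t)\|x\|\le2\varepsilon^2\|x\| .
$$
Integrating against $\mu$ proves (iii). $\square$

## Appendix C: Proof of Theorem 4.1

### C.1 Gaussian near-ties

The next lemma is a Gaussian counterpart of [9, Corollary 2.2]. Its constant grows only as the square root of the dimension. Its main term involves the $L^2$ norm of the gradient in place of the Lipschitz constant, which lets us sum over blocks using (1).

**Lemma C.1 (Size of near-ties).** *Let $f(x)=\max_i(\langle x,y_i\rangle-\psi_i)$ be a finite maximum on $\mathbb R^d$, with $\|y_i\|\le r$. Put $D_i(x)=f(x)-\langle x,y_i\rangle+\psi_i$. At points of differentiability define*
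$$
\omega_h(x)=\max\big\{\|y_i-\nabla f(x)\|:\ D_i(x)\le h\|y_i-\nabla f(x)\|\big\}.
$$
*If $g\sim\mathcal N(0,I_d)$, $n\ge d$ and $0<h\le n^{-1/2}$, then*
$$
\mathbb E\,\omega_h(g)^2\lesssim h\sqrt n\,\big(\mathbb E\|\nabla f(g)\|^2+r^2e^{-n/4}\big).
$$

*Proof.* We may assume that the $y_i$ are distinct, by keeping the smallest $\psi_i$ for each slope. Put $A=8\sqrt n$. Functions inside expectations are evaluated at $g$.

**Step 1: a slowly varying majorant of the gradient.** For $t\ge0$ let
$$
f_t(x)=\max_{\|z\|\le t}f(x+z)=\max_i\big(\langle x,y_i\rangle-\psi_i+t\|y_i\|\big).
$$
This is convex in $t$. Its right derivative $L_t(x)$ in $t$ is nondecreasing and lies in $[0,r]$. For each $t$, we have $L_t=\|\nabla f_t\|$ almost everywhere. Define
$$
F=A\int_0^\infty e^{-At}L_t\,dt=A^2\int_0^\infty e^{-At}(f_t-f)\,dt .
$$
The first formula gives $F\le r$ and $L_t\le e^{At}F$. The second shows that $F$ is Lipschitz. Since $\|\nabla f_t-\nabla f\|\le2L_t$, almost everywhere we have
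$$
\|\nabla f\|\le F,\qquad\|\nabla F\|\le2AF.\tag{11}
$$

**Step 2: the majorant has comparable $L^2$ norm.** Let $\hat y_i=y_i/\|y_i\|$, with $\hat y_i=0$ if $y_i=0$. If $i$ attains the maximum in $f_t(x)$, then
$$
f(x+t\hat y_i)\le f_t(x)=\langle x+t\hat y_i,y_i\rangle-\psi_i .
$$
So translation by $t\hat y_i$ maps the cell where $i$ is maximal for $f_t$ into the cell where it is maximal for $f$.

For $\|x\|\le A/4$ and $t\le A/2$, the Gaussian density satisfies $\varphi(x)\le e^{At/2}\varphi(x+t\hat y_i)$. Distinct cells overlap only in null sets, so summing over cells gives
$$
\mathbb E\big[L_t^2\,\mathbf 1\{\|g\|\le A/4\}\big]\le e^{At/2}\,\mathbb E\|\nabla f\|^2\qquad(t\le A/2).
$$
Jensen's inequality gives $F^2\le A\int_0^\infty e^{-At}L_t^2\,dt$, and (F3) gives $\mathbb P(\|g\|>A/4)\le e^{-n/2}$. Using $L_t\le r$ when $\|g\|>A/4$ or $t>A/2$, we obtain
$$
\mathbb EF^2\le2\,\mathbb E\|\nabla f\|^2+2r^2e^{-n/2}.\tag{12}
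$$
Splitting at $\|g\|=A/4=2\sqrt n$ and applying the Cauchy–Schwarz inequality also gives
$$
\mathbb E\big[F^2\|g\|\big]\le2\sqrt n\,\mathbb EF^2+\sqrt n\,r^2e^{-n/4}.\tag{13}
$$

**Step 3: the majorant dominates near-ties.** Fix a point $x$ of differentiability. Let $i$ attain $\omega_h(x)$, and put $u=y_i-\nabla f(x)$. Then
$$
2hL_{2h}(x)\ge f_{2h}(x)-f(x)\ge2h\|y_i\|-D_i(x)\ge h\|u\|-2hL_0(x).
$$
Since $Ah\le8$,
$$
\omega_h\le4L_{2h}\le4e^{16}F.\tag{14}
$$

**Step 4: a near-tie creates curvature.** Let $\beta=\sqrt{1-h^2}$ and $x'=\beta x+hg'$, where $g'$ is standard Gaussian. Note that $1-\beta\le h^2$. The function $f$ lies above both its tangent plane at $x$ and its $i$-th affine piece. Hence
$$
\begin{aligned}
f(x')-f(x)-\langle\nabla f(x),x'-x\rangle
&\ge\big(\langle u,x'-x\rangle-h\|u\|\big)_+\\
&\ge h\big(\langle u,g'\rangle-\|u\|\big)_+-h^2\|u\|\|x\| .
\end{aligned}
$$
Let $c_0=\mathbb E(\xi-1)_+>0$ for $\xi\sim\mathcal N(0,1)$. Averaging over $g'$, with $U$ as in (F3), gives
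$$
c_0h\,\omega_h(x)\le Uf(x)-f(x)+h^2\|x\|\big(\omega_h(x)+\|\nabla f(x)\|\big).\tag{15}
$$
Since $1-\beta^k\le kh^2$, (F3) and (11) yield
$$
\big|\mathbb E[F\,(Uf-f)]\big|\le h^2\sum_kk\|F^{(k)}\|_2\|f^{(k)}\|_2\le h^2\|\nabla F\|_2\|\nabla f\|_2\le2Ah^2\,\mathbb EF^2 .
$$
Multiply (15) by $F$ and integrate. By (11) and (14),
$$
\mathbb E\,\omega_h^2\lesssim\mathbb E[F\omega_h]\lesssim h\big(\sqrt n\,\mathbb EF^2+\mathbb E[F^2\|g\|]\big).
$$
Now apply (12) and (13). $\square$

### C.2 Summing over blocks

**Proposition C.2 (Error bound for a given covariance).** *Let $\rho=\rho_0*\mathcal N(0,\sum_{j\le J}\sigma_j^2P_j)$ with $\rho_0\in\mathcal P_2(H)$, and let $\nu\in\mathcal P(K)$. Suppose that*
$$
r_j^3\sqrt{n_j}\le\Lambda\sigma_j\qquad\text{whenever } j\le J \text{ and } d_j>0 .
$$
*Then every feasible pair with gap at most $\delta>0$ satisfies $\operatorname{err}(T)^2\lesssim\sqrt{\delta\Lambda}+r_{J+1}^2$.*

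*Proof.* Let $(X,Y)$ have the law of an optimal plan, and put $Y'=T(X)$. By (2), both $\mathbb ED(X,Y)$ and $\mathbb ED(X,Y')$ are at most $\delta$.

**Step 1: reduction to finitely many points.** Partition $K$ into finitely many Borel sets of diameter at most $\zeta$. Represent each set by a minimizer of the lower semicontinuous function $\psi$ on its closure. Replacing $Y$ and $Y'$ by their representatives moves them by at most $\zeta$ and raises their slacks by at most $\zeta\|X\|$. Representatives with $\psi=\infty$ occur with probability zero and are discarded.

Next, replace $\Phi$ by the maximum of $\langle x,y_i\rangle-\psi(y_i)$ over the representatives $y_i$. This lowers the slacks and keeps them nonnegative. Since we may let $\zeta\to0$ at the end, it suffices to treat this finite case.

Let $S(x)$ be the winner at $x$. By the triangle inequality, it is enough to bound $\mathbb E\|Y-S(X)\|^2$ for an arbitrary $Y\in\{y_i\}$ with $\mathbb ED(X,Y)\le\delta$.

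**Step 2: small blocks.** Put $\kappa=\sqrt{\delta/\Lambda}$ and $\Delta_j=P_j(Y-S(X))$. Call $j$ *active* if $j\le J$, $d_j>0$ and $r_j^2\ge\kappa\Lambda$. Since $\|\Delta_j\|\le2r_j$,
$$
\sum_{j\text{ inactive}}\|\Delta_j\|^2\lesssim\kappa\Lambda+r_{J+1}^2 .
$$

**Step 3: near-ties in active blocks.** For active $j$ put
$$
\omega^j(x)=\max\big\{\|P_j(y_i-S(x))\|:\ D(x,y_i)\le\kappa r_j\|P_j(y_i-S(x))\|\big\}.
$$
In law, $X=X_0+\sigma_jg$, where $g$ is standard Gaussian on $H_j$ and independent of $X_0$. Given $X_0$, consider the function $f(z)=\Phi(X_0+\sigma_jz)/\sigma_j$ on $H_j$. Its slopes are $P_jy_i$, its slacks are $D/\sigma_j$, and its gradient is $P_jS$ almost everywhere.

Apply Lemma C.1 with $r=r_j$, $n=n_j$ and $h=\kappa r_j/\sigma_j$. This is allowed because $h\sqrt{n_j}\le\kappa\Lambda/r_j^2\le1$. We obtain
$$
\mathbb E\,\omega^j(X)^2\lesssim\kappa\Lambda\Big(\frac{\mathbb E\|P_jS(X)\|^2}{r_j^2}+e^{-n_j/4}\Big).
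$$
For active $j$, the $n_j$ are distinct positive integers. By (1), the sum of these bounds is $\lesssim\kappa\Lambda$.

**Step 4: the remaining error is controlled by the slack.** Write $D=D(X,Y)$. If $\|\Delta_j\|>\omega^j(X)$, then $D>\kappa r_j\|\Delta_j\|$. Hence, for active $j$,
$$
\|\Delta_j\|^2\le\omega^j(X)^2+\min\{2r_j,\ D/(\kappa r_j)\}^2 .
$$
Splitting the sum of the last terms at $r_j^2=D/\kappa$ gives two geometric series, with total at most $7D/\kappa$. Altogether,
$$
\mathbb E\|Y-S(X)\|^2\lesssim\kappa\Lambda+\delta/\kappa+r_{J+1}^2=2\sqrt{\delta\Lambda}+r_{J+1}^2 .\qquad\square
$$

*Proof of Theorem 4.1.* Let $\theta=\delta/\varepsilon$, and choose $M$ with $\theta B_M+b_{M+1}^4\le2R(\theta)^4$. If $M+1\in I_0$, then $\operatorname{err}(T)\le2b_1\lesssim R(\theta)$ for any covariance.

Otherwise, define $J\ge0$ by $M+1\in I_{J+1}$. Then $r_{J+1}<2b_{M+1}$ and $I_0\cup\dots\cup I_J\subset\{1,\dots,M\}$. Since $\sum_{k\in I_j}k\ge d_jn_j/2$ and $b_k>r_j/2$ on $I_j$, we have $\Sigma_J^2\le128B_M^2$.

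The covariance $\varepsilon^2Q_J$ satisfies the hypothesis of Proposition C.2 with $\Lambda=\Sigma_J/\varepsilon$. Therefore
$$
\operatorname{err}(T)^4\lesssim\theta\Sigma_J+r_{J+1}^4\lesssim\theta B_M+b_{M+1}^4\lesssim R(\theta)^4 .
$$
For $\frac12(Q_J+Q')$, absorb the noise coming from $Q'$ into $\rho_0$ and multiply $\Lambda$ by $\sqrt2$. $\square$

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 4.2.* Constants here may depend on $s$ and $a$. For $M\ge1$, the quantity $B_M$ is of order $M^{1-3s}$, $\sqrt{\log(M+1)}$ or $1$, according as $s<\frac13$, $s=\frac13$ or $s>\frac13$. Minimizing $\theta B_M+(M+1)^{-4s}$ gives the first claim.

For the second claim, note that all but finitely many blocks are nonempty. On nonempty blocks, $k\asymp d_j\asymp n_j\asymp r_j^{-1/s}$ for $k\in I_j$. Put $\gamma=(a+\frac12)/s-3$, $\sigma_j=\varepsilon n_j^{-a}$ and $\varepsilon_j^2=\varepsilon^2\operatorname{Tr}(P_jQ)$. Then $\varepsilon^2Q\succeq\sum_j\sigma_j^2P_j$, and on nonempty blocks
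$$
r_j^3\sqrt{n_j}/\sigma_j\ \asymp\ w_j/\varepsilon_j\ \asymp\ r_j^{-\gamma}/\varepsilon .
$$
Proposition C.2 gives $\operatorname{err}(T)^4\lesssim\theta\max_{j\le J}r_j^{-\gamma}+r_J^4$ for every $J$.

In the other direction, let $\mu$ be the point mass at $0$, and apply Proposition A.3 with $\Omega^4=\min\{r_j^4,\delta w_j/\varepsilon_j\}$. For every nonempty block this gives $\sup_{\mu,\nu}\mathcal E_\delta(\mu_\varepsilon,\nu)^4\gtrsim\min\{r_j^4,\theta r_j^{-\gamma}\}$.

If $\gamma\le0$, let $J\to\infty$ and take $j=0$ to obtain the rate $\theta^{1/4}$. If $\gamma>0$, take $r_j=r_J\asymp\theta^{1/(4+\gamma)}$, and note that $1/(4+\gamma)=2s/(2s+2a+1)$. $\square$

*Proof of Corollary 4.3.* For each fixed $J$, Proposition C.2 applies with $\Lambda=\Lambda_J/\varepsilon_n$, where $\Lambda_J<\infty$ does not depend on $n$. Thus $\limsup_n\operatorname{err}(T_n)\lesssim r_{J+1}$ for every $J$, and so $\operatorname{err}(T_n)\to0$. This error bounds the $W_2$-distance between $(\mathrm{Id},T_n)_\#\mu_{\varepsilon_n}$ and the optimal plan. The first claim follows from (F4).

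For sharpness, let $\mu$ be the point mass at $0$. Theorem 3.1(i), applied to $\rho=\mathcal N(0,Q)$, gives a target $\nu$ and a spurious solution with gap $\theta$ and positive error. Replace $\psi$ by $\varepsilon_n\psi$ and $T$ by $T(\cdot/\varepsilon_n)$. By (2), this gives a feasible pair for $(\mu_{\varepsilon_n},\nu)$ with gap at most $\theta\varepsilon_n$. Its output distribution is $T_\#\rho\ne\nu$ for every $n$, so no accumulation point has second marginal $\nu$. $\square$
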